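# On the Uniform Equivalences for LP<sup>MLN</sup> Programs and ASP with Weak Constraints

Claude

*Autonomous unpublished manuscript*

**Abstract.** LP<sup>MLN</sup> extends Answer Set Programming (ASP) with weighted rules. Two LP<sup>MLN</sup> programs are p-uniformly equivalent if they have the same stable models and the same probability distribution whichever weighted facts are added. Wang, Shen, Zhang, and Zhang introduced this notion, allowing disjunctive facts and new atoms, and left its characterization and its complexity open. We settle both questions for finite ground programs, with the convention that a fact may be added more than once.

Firstly, we show that a two-player game on SE-models determines which interpretations can receive positive probability, and we derive a necessary and sufficient condition for the equivalence. Secondly, we prove that deciding it is EXPTIME-complete, and that separating two programs can require exponentially many facts. With non-disjunctive facts only, the problem is $\Pi^p_3$-complete. Finally, we characterize when two ground ASP programs with weak constraints have the same optimal stable models under all sets of possibly disjunctive facts. This problem is EXPTIME-complete already for normal programs with one weak constraint, although it is in coNP for normal programs with none.

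## 1. Introduction

LP<sup>MLN</sup> [LW16] combines the stable model semantics with the weights of Markov logic. Every rule may be violated. The stable models that satisfy the most hard rules share the probability mass, and the soft rules determine their shares.

Rewriting a program safely requires a suitable notion of equivalence. Strong equivalence [LPV01] asks that two programs behave alike when arbitrary rules are added. Uniform equivalence [Sag88, EF03] asks this only for added facts, and so fits the common situation in which fixed rules are applied to changing data. For ground ASP programs, uniform equivalence is characterized by UE-models. It is $\Pi^p_2$-complete in general and coNP-complete for normal programs [EFW07], and allowing the added facts to be disjunctive does not change it [PV04, Fin11].

For LP<sup>MLN</sup>, strong equivalence was characterized and shown to be coNP-complete by Wang, Shen, Zhang, and Zhang [WSZZ21] and by Lee and Luo [LL19]. Motivated by rules over knowledge graphs, Wang et al. also introduced p-uniform equivalence. They gave a sufficient condition, proved it necessary in the absence of hard rules, and expressed doubt that a general necessary condition exists. The characterization and the complexity are the open problems with which their paper ends.

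The difficulty is that facts cannot simply forbid an interpretation. The facts that make one interpretation stable may also make a better one stable, which then takes all the probability. The same difficulty arises whenever an optimization criterion is placed on top of stable models. The characterizations for weak constraints [EFFW07] and for qualitative optimization problems [FTW13] concern strong equivalence, where an added constraint can remove a competitor.

In this paper, we solve both problems. As in [WSZZ21], programs are finite and ground, and added facts may be disjunctive and may contain new atoms. Facts may also be repeated.

Firstly, we determine the *viable* interpretations, those that receive positive probability under some added facts. They are given by a game in which one player enlarges an interpretation to a better one and the other player refutes its stability. Two programs are p-uniformly equivalent iff they have the same UE-models and their weights are proportional on the viable interpretations (Theorem 3.10).

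Secondly, we show that the game cannot be avoided. Deciding p-uniform equivalence is EXPTIME-complete, even if the programs differ by one soft constraint (Theorem 4.2). Moreover, there are programs of size $O(n^2)$ that can be separated, but only by at least $2^{n-1}$ facts (Theorem 4.3). Exponential counterexamples were known for ASP when some atoms are projected away [ETW05]; here all atoms are visible. If only non-disjunctive facts may be added, the problem is $\Pi^p_3$-complete (Theorem 4.4). For programs with variables, in the language without classical negation, it is undecidable (Theorem 4.5).

Finally, we show that the cause is optimization and not probability. The same game characterizes when two ASP programs with weak constraints have the same optimal stable models under all sets of possibly disjunctive facts (Theorem 5.1). For normal programs, a single weak constraint raises the complexity of this problem from coNP to EXPTIME (Theorem 5.2).

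## 2. Preliminaries

### 2.1. Syntax

A *literal* is an atom $a$ or its classical negation $\neg a$. A *rule* has the form
$$l_1\vee\dots\vee l_k\leftarrow l_{k+1},\dots,l_j,\ \mathit{not}\ l_{j+1},\dots,\mathit{not}\ l_n .$$
It is *normal* if $k\le 1$, a *constraint* if $k=0$, and a *fact* if its body is empty. We identify a fact with the set of its literals.

An LP<sup>MLN</sup> program is a finite multiset of weighted rules $w:r$. A rule is *soft* if $w$ is a real number and *hard* if $w$ is the symbol $\alpha$. The union of programs adds multiplicities. This makes weight degrees multiplicative under union, as the proofs in [WSZZ21] assume. If one prefers sets, copies of a fact can be written by repeating a disjunct. An *extension* is a program that consists of weighted facts, over any atoms.

The *full language* is the one just described. In the *$\neg$-free language*, classical negation occurs neither in programs nor in extensions nor in interpretations. Unless a language is named, our statements hold for both. Programs are ground except in Section 4.3.

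### 2.2. Semantics

An *interpretation* is a consistent finite set of literals. Let $P_I$ consist of the rules of $P$ that $I$ satisfies. The *reduct* of $P$ for $I$ is the Gelfond–Lifschitz reduct of the unweighted rules of $P_I$: delete each rule that contains $\mathit{not}\ l$ with $l\in I$, and delete the negative bodies of the others. We write
$$J\prec_P I \quad\text{if } J\subsetneq I \text{ and } J \text{ satisfies the reduct of } P \text{ for } I .$$
These pairs $(J,I)$ are the non-total *SE-models* of $P$. The *UE-models* are the pairs $(I,I)$ and the pairs $(J,I)$ in which $J$ is maximal with $J\prec_P I$; they form the set $UE(P)$. Neither weights nor constraints affect $\prec_P$.

An interpretation $I$ is a *stable model* of $P$ if there is no $J\prec_P I$. In particular, $\emptyset$ is stable. Let $h(P,I)$ be the number of hard rules in $P_I$, and let $s(P,I)$ be the total weight of its soft rules. The *weight degree* of $I$ is the expression
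$$W(P,I)=\exp\big(h(P,I)\,\alpha+s(P,I)\big).$$
The set $PSM(P)$ of *probabilistic stable models* consists of the stable models that maximize $h(P,\cdot)$. The distribution $Pr(P,\cdot)$ is proportional to $e^{s(P,\cdot)}$ on $PSM(P)$ and is zero elsewhere.

### 2.3. Uniform Equivalences

**Definition 2.1.** Programs $P$ and $Q$ are

- *semi-uniformly equivalent* if $P\cup R$ and $Q\cup R$ have the same stable models for every extension $R$;
- *d-uniformly equivalent*, written $P\equiv_{u,d}Q$, if $Pr(P\cup R,\cdot)=Pr(Q\cup R,\cdot)$ for every extension $R$;
- *p-uniformly equivalent*, written $P\equiv_{u,p}Q$, if both conditions hold.

The first and third notions are from [WSZZ21]. The second compares distributions only, as Lee and Luo do for strong equivalence.

**Lemma 2.2** ([WSZZ21, Section 4.2]). *Programs $P$ and $Q$ are semi-uniformly equivalent iff $UE(P)=UE(Q)$.*

A *universe* is a finite set $U$ of literals that contains those of the programs being compared. In the full language, we also require that $a\in U$ iff $\neg a\in U$. We fix a universe and write $\mathbb I(U)$ for the set of its consistent subsets.

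The *trace* of an interpretation $I$ is $I\cap U$. The reduct of $P$ for $I$ and the numbers $h(P,I)$ and $s(P,I)$ depend only on the trace. In particular, the UE-models within $U$ determine all UE-models. We put
$$\delta(I)=\big(h(P,I)-h(Q,I),\ s(P,I)-s(Q,I)\big).$$
Thus $\delta(I)=(k,c)$ means that $W(P,I)=\exp(c+k\alpha)\,W(Q,I)$.

## 3. Probabilistic Uniform Equivalence

In this section, we first define viable interpretations and show that they are exactly those that can receive positive probability. We then characterize the equivalences and compare the result with earlier work.

### 3.1. Concepts

**Example 3.1.** Let $P$ consist of
$$0: b\leftarrow a.\qquad \alpha:\ \leftarrow \mathit{not}\ a.\qquad \alpha:\ \leftarrow\mathit{not}\ b.$$
Adding the fact $a$ makes $\{a\}$ stable. It also makes $\{a,b\}$ stable, and $\{a,b\}$ satisfies more hard rules. Now add $\alpha:a\vee b$ instead. Since $\{b\}\prec_P\{a,b\}$ and $\{b\}$ satisfies this fact, the competitor is not stable, and $\{a\}$ has probability $1/2$.

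In the example, the competitor is removed by weakening the facts so that they admit a witness against its stability. In general, this admits further competitors, which need witnesses of their own.

**Definition 3.2** (shield). A *$P$-shield* for $Y\in\mathbb I(U)$ is a family $\mathcal S\subseteq\mathbb I(U)$ such that

- **(S1)** $\mathcal S$ is upward closed in $\mathbb I(U)$;
- **(S2)** no $X\in\mathcal S$ satisfies $X\prec_P Y$;
- **(S3)** for every $Z\in\mathcal S$ with $h(P,Z)>h(P,Y)$, there is an $X\in\mathcal S$ with $X\prec_P Z$.

A union of shields for $Y$ is a shield for $Y$, so there is a greatest one, denoted by $S_P(Y)$. We call $Y$ *viable* if $Y\in S_P(Y)$, and write $V(P)$ for the set of viable interpretations. A *PU-model* is a pair $(X,Y)$ with $X\subseteq Y$ and $X\in S_P(Y)$, and $PU(P)$ is the set of PU-models.

In Example 3.1, the interpretations that satisfy $a\vee b$ form a shield for $\{a\}$. For the program $\{\alpha:a\}$, the interpretation $\emptyset$ is not viable, because $Z=\{a\}$ would violate (S3).

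The greatest shield is the winning region of the following game. At a position $X$, Challenger wins at once if $X\subseteq X'\prec_P Y$ for some $X'$. Otherwise, Challenger chooses $Z\in\mathbb I(U)$ with $Z\supseteq X$ and $h(P,Z)>h(P,Y)$, and Defender chooses the next position $X''\prec_P Z$. A player who cannot move loses, and Defender wins every infinite play.

To see this, let $\Phi(\mathcal S)$ be the set of positions at which Challenger does not win at once and Defender can answer every move within $\mathcal S$. The operator $\Phi$ is monotone, and its values are upward closed. Every shield satisfies $\mathcal S\subseteq\Phi(\mathcal S)$, and every fixed point of $\Phi$ is a shield. Hence $S_P(Y)$ is the greatest fixed point of $\Phi$, which is Defender's winning region.

### 3.2. Characterizing Viable Interpretations

Let $R$ be an extension, and let $I$ have trace $Y$ and remainder $F=I\setminus U$. We put
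$$\mathcal S(R,I)=\{X\in\mathbb I(U)\mid X\cup F\models R_I\}.$$
A fact that holds in an interpretation holds in all its supersets. So this family is upward closed, and it contains $Y$.

**Lemma 3.3.** *The interpretation $I$ is a stable model of $P\cup R$ iff*

1. *no $X\in\mathcal S(R,I)$ satisfies $X\prec_P Y$, and*
2. *no $F'\subsetneq F$ satisfies $Y\cup F'\models R_I$.*

*If (1) holds, then $P\cup R$ has a stable model $I'$ with trace $Y$ and $R_{I'}=R_I$.*

*Proof.* A set $J\subsetneq I$ satisfies the reduct of $P\cup R$ iff $J\models R_I$ and either $J\cap U\prec_P Y$ or $J\cap U=Y$. In the first case, we may enlarge $J$ to $(J\cap U)\cup F$. The two cases are therefore the failures of (1) and (2).

For the last claim, take a minimal $F'\subseteq F$ with $Y\cup F'\models R_I$, and put $I'=Y\cup F'$. Then $R_{I'}=R_I$ and $\mathcal S(R,I')\subseteq\mathcal S(R,I)$, so $I'$ satisfies (1) and (2). ∎

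**Lemma 3.4.** *If $I\in PSM(P\cup R)$ has trace $Y$, then $\mathcal S(R,I)$ is a $P$-shield for $Y$.*

*Proof.* We have noted (S1), and (S2) is part (1) of Lemma 3.3. Suppose that $Z$ violates (S3), and put $K=Z\cup(I\setminus U)$. Then $R_K\supseteq R_I$, so $\mathcal S(R,K)\subseteq\mathcal S(R,I)$. Hence $K$ satisfies part (1) of Lemma 3.3, and there is a stable model $K'$ with
$$h(P\cup R,K')=h(P,Z)+h(R,K)>h(P,Y)+h(R,I).$$
This contradicts $I\in PSM(P\cup R)$. ∎

For the converse, we turn families into facts. Let $m$ be the number of hard rules of $P$. For a nonempty upward closed $\mathcal S\subseteq\mathbb I(U)$, let $R(\mathcal S)$ contain $2m+1$ copies of the hard fact $U\setminus X$ for each $X\in\mathbb I(U)\setminus\mathcal S$. An interpretation $K\in\mathbb I(U)$ violates $U\setminus X$ iff $K\subseteq X$. Therefore $K\models R(\mathcal S)$ iff $K\in\mathcal S$.

**Lemma 3.5.** *Let $B$ be an extension over $U$ with at most $m$ hard facts, and let $R=R(\mathcal S)\cup B$.*

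1. *Every minimal member of $\mathcal S$ is a stable model of $P\cup R$.*
2. *$PSM(P\cup R)$ consists of the maximizers of $h(P\cup B,\cdot)$ among the stable models that lie in $\mathcal S$.*
3. *If $\mathcal S$ is a $P$-shield for $Y$ and $Y\in\mathcal S$, then $Y\in PSM(P\cup R(\mathcal S))$.*

*Proof.* A proper subset of a minimal member violates $R(\mathcal S)$, which gives (1). All stable models lie in $\mathbb I(U)$ by Lemma 3.3. Leaving $\mathcal S$ loses at least $2m+1$ hard facts, whereas $0\le h(P\cup B,\cdot)\le 2m$. Together with (1), this gives (2).

For $B=\emptyset$, a member $K$ of $\mathcal S$ is stable iff no $X\in\mathcal S$ satisfies $X\prec_P K$. So $Y$ is stable by (S2), and no better member of $\mathcal S$ is stable by (S3). This gives (3). ∎

Lemmas 3.4 and 3.5 yield the following result.

**Theorem 3.6.** *An interpretation $Y\in\mathbb I(U)$ is viable iff it is the trace of a probabilistic stable model of $P\cup R$ for some extension $R$.*

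### 3.3. Characterizing P-Uniform Equivalence

A distribution reveals only ratios of weights, and only between interpretations that have positive probability together. Call $Y$ and $Z$ *tied* if they are traces of probabilistic stable models of the same program $P\cup R$, for some extension $R$.

For strong equivalence, Wang et al. give any two interpretations positive probability together by means of their flattening rules. Those rules are not facts. The next lemma shows that facts still provide a chain of ties.

**Lemma 3.7.** *Any two viable interpretations of $P$ are connected by a chain of ties.*

*Proof.* We show that any two maximal members of $\mathbb I(U)$ are tied, and that every non-maximal viable $Y$ is tied with a proper superset. That superset is viable by Theorem 3.6, so the lemma follows by induction.

**Part 1.** Let $Y\ne Z$ be maximal, with $k=h(P,Z)-h(P,Y)\ge0$. The family $\{Y,Z\}$ is upward closed. Choose $l\in Y\setminus Z$, and let $B$ consist of $k$ copies of $\alpha:l$. By Lemma 3.5, the extension $R(\{Y,Z\})\cup B$ ties $Y$ and $Z$.

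**Part 2.** Let $Y$ be viable and not maximal. Let $Z$ maximize $h(P,\cdot)$ among the proper supersets of $Y$ in $\mathbb I(U)$, and put $k=|h(P,Z)-h(P,Y)|\le m$.

**Case 1:** $h(P,Z)<h(P,Y)$. Let $\mathcal T$ be the family of supersets of $Y$. Let $B$ consist of the facts $0:l$ for $l\in Z$ and of $k$ copies of $\alpha:U\setminus Y$. Both $Y$ and $Z$ are stable models of $P\cup R(\mathcal T)\cup B$, because each of their literals is a fact.

We have $h(P\cup B,Y)=h(P,Y)$. Every other $K\in\mathcal T$ satisfies
$$h(P\cup B,K)=h(P,K)+k\le h(P,Y),$$
with equality for $K=Z$. By Lemma 3.5, $Y$ and $Z$ are tied.

**Case 2:** $h(P,Z)\ge h(P,Y)$. Enlarge $U$ to a universe $U'$ by one new atom $e$, and put
$$\mathcal T=\{K\in\mathbb I(U')\mid Z\subseteq K\}\ \cup\ \{K\in\mathbb I(U')\mid e\in K,\ K\cap U\in S_P(Y)\}.$$
Let $B$ consist of $k$ copies of $\alpha:e$, and let $R=R(\mathcal T)\cup B$, formed over $U'$.

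The set $Z$ is minimal in $\mathcal T$, so it is stable. The set $Y\cup\{e\}$ lies in $\mathcal T$. Any of its proper subsets in $\mathcal T$ has the form $X\cup\{e\}$ with $X\subsetneq Y$ and $X\in S_P(Y)$. So $Y\cup\{e\}$ is stable by (S2). The function $h(P\cup B,\cdot)$ has the value $h(P,Z)$ at both sets.

It remains to bound this function on an arbitrary stable model $K\in\mathcal T$.

- If $e\notin K$, then $Z\subseteq K$, and $h(P\cup B,K)\le h(P,Z)$ by the choice of $Z$.
- If $e\in K$, then $K\cap U\in S_P(Y)$, since $S_P(Y)$ contains all supersets of $Z$. Suppose that $h(P,K)>h(P,Y)$. By (S3), there is an $X\in S_P(Y)$ with $X\prec_P K\cap U$. Then $X\cup(K\setminus U)$ satisfies all of $R$, which contradicts the stability of $K$. Hence $h(P\cup B,K)\le h(P,Y)+k=h(P,Z)$.

By Lemma 3.5, $Y$ and $Z$ are tied. ∎

The next two lemmas compare $P$ with $Q$. Call an extension $R$ *compatible* if every probabilistic stable model of either $P\cup R$ or $Q\cup R$ is a stable model of both.

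**Lemma 3.8.**

1. *If $P\equiv_{u,d}Q$, then $V(P)=V(Q)$, and $S_P(Y)=S_Q(Y)$ for every viable $Y$. In particular, $PU(P)=PU(Q)$.*
2. *If $PU(P)=PU(Q)$, then every extension is compatible.*

*Proof.* (1) Let $Y\in V(P)$ and $R=R(S_P(Y))$. By Lemma 3.5, $Y\in PSM(P\cup R)=PSM(Q\cup R)$. By Lemma 3.4, $\mathcal S(R,Y)=S_P(Y)$ is a $Q$-shield for $Y$. Thus $Y\in V(Q)$ and $S_P(Y)\subseteq S_Q(Y)$. The converse is symmetric. Finally, the second component of a PU-model is always viable, by (S1).

(2) Let $I\in PSM(P\cup R)$ have trace $Y$, and suppose that $I$ is not stable for $Q\cup R$. Part (2) of Lemma 3.3 does not mention the program, so some $X\in\mathcal S(R,I)$ satisfies $X\prec_Q Y$. By Lemma 3.4, $(X,Y)\in PU(P)=PU(Q)$. This contradicts (S2) for $Q$. The other case is symmetric. ∎

**Lemma 3.9.** *We have $Pr(P\cup R,\cdot)=Pr(Q\cup R,\cdot)$ iff $R$ is compatible and $\delta(I)=\delta(J)$ for all $I\in PSM(P\cup R)$ and $J\in PSM(Q\cup R)$.*

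*Proof.* If the distributions are equal, then so are their supports, and $R$ is compatible. Moreover, $I$ and $J$ satisfy equally many hard rules in each of the two extended programs. This equates the first components of $\delta(I)$ and $\delta(J)$. Comparing the ratios of their probabilities equates the second components.

Conversely, compatibility gives
$$h(P\cup R,I)-h(P\cup R,J)\ \ge\ 0\ \ge\ h(Q\cup R,I)-h(Q\cup R,J).$$
The two differences are equal because $\delta(I)=\delta(J)$, so both vanish. Hence the two programs have the same probabilistic stable models. On these, their soft weights differ by a constant, which cancels in the normalization. ∎

**Theorem 3.10.** *Let $P$ and $Q$ be ground LP<sup>MLN</sup> programs, and let $U$ be any universe for them.*

1. *$P\equiv_{u,p}Q$ iff $UE(P)=UE(Q)$ and there are constants $c$ and $k$ such that*
$$W(P,Y)=\exp(c+k\alpha)\,W(Q,Y)\quad\text{for all } Y\in V(P)\cup V(Q).$$
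2. *$P\equiv_{u,d}Q$ iff $PU(P)=PU(Q)$ and the same condition on weights holds.*

*Proof.* The condition on weights says that $\delta$ is constant on $V(P)\cup V(Q)$.

For the if directions, every extension is compatible, by Lemma 2.2 or Lemma 3.8(2). The trace of every probabilistic stable model lies in $V(P)\cup V(Q)$, by Theorem 3.6. So Lemma 3.9 gives equal distributions. In (1), Lemma 2.2 also gives equal stable models.

For the only-if directions, Lemmas 2.2 and 3.8(1) give the equalities of models, and also $V(P)=V(Q)$. By Lemma 3.9, $\delta$ takes the same value on tied interpretations. By Lemma 3.7, it is constant on $V(P)$. ∎

### 3.4. Relating to Earlier Results

The sufficient condition of Wang et al., their *PUE-condition*, requires that $UE(P)=UE(Q)$ and that $\delta$ be constant on all interpretations. Theorem 3.10 identifies exactly which interpretations are exempt.

**Corollary 3.11.** *The PUE-condition is necessary for $P\equiv_{u,p}Q$ if the programs have no hard rules. In the full language, it is also necessary if $\neg$ does not occur in $P$ or $Q$.*

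*Proof.* Without hard rules, the supersets of any $Y$ form a shield for $Y$. In the second case, $\delta(Y)$ depends only on the positive literals of $Y$. Adding negative literals extends $Y$ to a maximal $Y'$, and $\{Y'\}$ is a shield for $Y'$. ∎

The first claim is due to [WSZZ21]. The second shows that the choice of language matters.

**Example 3.12.** The last example of [WSZZ21, Section 4.2] states that
$$P=\{\alpha:a\vee b.\ \ 2:\ \leftarrow a,b.\},\qquad Q=\{\alpha:a\leftarrow\mathit{not}\ b.\ \ \alpha:b\leftarrow\mathit{not}\ a.\ \ 2:\ \leftarrow a,b.\}$$
are p-uniformly equivalent. Theorem 3.10 confirms this in the $\neg$-free language, since $\delta$ deviates only at $\emptyset$, which is not viable. The statement fails in the full language. After adding $\alpha:\neg a$ and $\alpha:\neg b$, the interpretation $\{\neg a,\neg b\}$ has positive probability for $P$ only.

**Example 3.13.** The new atom in Lemma 3.7 is needed. In the $\neg$-free language, let $P=\{\alpha:\ \leftarrow\mathit{not}\ a\}$ and $Q=P\cup P$. No extension over $\{a\}$ separates these programs: without the fact $a$ only $\emptyset$ is stable, and with it $\{a\}$ has probability one. Yet $\emptyset$ and $\{a\}$ are both viable and have different values of $\delta$, so the programs are not equivalent.

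## 4. Computational Complexities

We assume that soft weights are rational numbers in binary and that all copies of a rule are written out.

### 4.1. Arbitrary Facts

The lower bounds use a succinct form of Cook's path systems [Coo74]. An instance consists of a string $u_0\in\{0,1\}^n$ and a Boolean circuit that defines a ternary relation $T$ on $\{0,1\}^n$. Write $\mathbf 0$ for the zero string. We require that $(\mathbf 0,\mathbf 0,\mathbf 0)\in T$ and that no other triple of $T$ starts with $\mathbf 0$. The *derivable* strings form the least set that contains $\mathbf 0$, and contains $u$ whenever it contains $v$ and $v'$ with $(u,v,v')\in T$.

Deciding whether $u_0$ is derivable is EXPTIME-hard, since alternating polynomial space equals EXPTIME [CKS81]. Indeed, take such a machine with two successors per non-halting configuration, and code configurations by nonzero strings. Besides $(\mathbf 0,\mathbf 0,\mathbf 0)$, let $T$ contain

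- $(u,\mathbf 0,\mathbf 0)$ for accepting $u$;
- $(u,v,v)$ for existential $u$ with a successor $v$;
- $(u,v,v')$ for universal $u$ with successors $v$ and $v'$.

The initial configuration is then derivable iff the machine accepts.

We now encode an instance. Indices $i$ are taken modulo 3. There are three banks of atoms
$$D_i=\{x_{i,j}^0,\ x_{i,j}^1\mid 1\le j\le n\},$$
and a string $u$ is stored in bank $i$ as $\langle u\rangle_i=\{x_{i,j}^{u_j}\mid 1\le j\le n\}$. The set $G$ of control atoms consists of three tags $t_0,t_1,t_2$, an atom $z$, and one atom for each gate of the circuit. Let $A=D_0\cup D_1\cup D_2\cup G$, and let $U$ be the least universe containing $A$.

For $(u,v,v')\in T$, the *step* $M(i,u,v,v')$ consists of
$$\langle u\rangle_i\cup\langle v\rangle_{i+1}\cup\langle v'\rangle_{i+2}\cup\{t_i\},$$
the atoms of the gates that are true on $(u,v,v')$, and the atom $z$ if $u=\mathbf 0$.

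For an interpretation containing $t_i$, being a step can be expressed by polynomially many clauses. They exclude the other tags and all negative literals, require exactly one atom of each pair in each bank, check each gate and the output, and check $z$. We write each clause as a hard constraint with $t_i$ added to its body. We also add
$$\alpha:\ \leftarrow\mathit{not}\ t_0,\ \mathit{not}\ t_1,\ \mathit{not}\ t_2 .$$
Thus the steps are the only members of $\mathbb I(U)$ that violate no hard rule, and an interpretation without tags violates exactly one.

The program $P$ consists of these constraints and of the following rules with weight $0$, for all $i$:
$$
\begin{aligned}
&z.\\
&a\leftarrow t_i. && (a\in A)\\
&t_i\leftarrow a. && (a\in D_i\cup G)\\
&t_i\leftarrow a,b. && (a\in D_{i+1},\ b\in D_{i+2})
\end{aligned}\tag{4.1}
$$

We claim that, for a step $M=M(i,u,v,v')$,
$$X\prec_P M\iff u\ne\mathbf 0\ \text{ and }\ \big(X\subseteq\langle v\rangle_{i+1}\text{ or }X\subseteq\langle v'\rangle_{i+2}\big).\tag{4.2}$$
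A subset of $M$ satisfies the reduct iff it is closed under those rules of (4.1) whose head is in $M$. A closed proper subset cannot contain $t_i$. So it avoids $D_i\cup G$ and meets at most one of the other two banks. In particular, it lacks $z$, which forces $z\notin M$, that is, $u\neq\mathbf 0$. Conversely, a set as on the right of (4.2) contains the body of no rule whose head is in $M$.

Call an upward closed family $\mathcal S$ *safe* if, for every step $M\in\mathcal S$, there is an $X\in\mathcal S$ with $X\prec_P M$. Let $\mathcal S^*$ be the upward closure of the sets $\langle u\rangle_i$, for all $i$ and all non-derivable $u$.

The *parity instance* has a string $u_0$ of odd parity and the relation
$$T=\{(\mathbf 0,\mathbf 0,\mathbf 0)\}\cup\{(u,v,\mathbf 0)\mid u\ne\mathbf 0,\ u\text{ and }v\text{ have the same parity}\}.$$
Its circuit has size $O(n)$, and its derivable strings are those of even parity.

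**Lemma 4.1.**

1. *A safe family contains no $\langle u\rangle_i$ with $u$ derivable.*
2. *The family $\mathcal S^*$ is safe.*
3. *For the parity instance, suppose that $\mathcal S(R,I)$ is safe and contains $\langle u_0\rangle_0$. Then $R$ contains $2^{n-1}$ distinct facts with at least $n$ literals each.*

*Proof.* (1) We use induction on the derivation of $u$. A safe family containing $\langle\mathbf 0\rangle_i$ would contain $M(i,\mathbf 0,\mathbf 0,\mathbf 0)$, which is impossible by (4.2). Let $u$ be derived from $v$ and $v'$. A safe family containing $\langle u\rangle_i$ contains $M(i,u,v,v')$. By (4.2) and upward closure, it contains $\langle v\rangle_{i+1}$ or $\langle v'\rangle_{i+2}$, contrary to the induction hypothesis.

(2) If $M(i,u,v,v')\in\mathcal S^*$, then one of $u,v,v'$ is not derivable. It follows that $u\ne\mathbf 0$ and that $v$ or $v'$ is not derivable. By (4.2), $\langle v\rangle_{i+1}$ or $\langle v'\rangle_{i+2}$ is the required $X$.

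(3) For every odd $v$, the family contains $M(0,u_0,v,\mathbf 0)$. By (4.2) and (1), it therefore contains $\langle v\rangle_1$. For even $v$, it does not contain $\langle v\rangle_1$, again by (1). So for each even $v$, some fact $C_v$ of $R_I$ is disjoint from $\langle v\rangle_1\cup(I\setminus U)$. Flipping any bit of $v$ gives an odd string and must satisfy $C_v$. Hence $C_v\cap D_1=D_1\setminus\langle v\rangle_1$, and these facts are as claimed. ∎

**Theorem 4.2.** *For ground LP<sup>MLN</sup> programs, deciding $P\equiv_{u,p}Q$ and deciding $P\equiv_{u,d}Q$ are EXPTIME-complete. Hardness holds even if $P$ consists of hard constraints and of soft negation-free normal rules with at most two body atoms, and $Q$ is $P$ plus one soft constraint.*

*Proof.* **Membership.** The set $\mathbb I(U)$ has at most $2^{|U|}$ members. For each of them, we compute the greatest shield by iterating $\Phi$ at most $2^{|U|}$ times. All conditions of Theorem 3.10 can then be checked in exponential time.

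**Hardness.** Take $P$ as above and put $Y_0=\langle u_0\rangle_0$. Let $Q$ be $P$ together with
$$1:\ \leftarrow Y_0,\ \mathit{not}\ (U\setminus Y_0),$$
where $\mathit{not}$ applies to each literal of the set. This constraint is violated exactly by the interpretations with trace $Y_0$. Under every extension, $P$ and $Q$ have the same stable models and the same probabilistic stable models. We show that they are equivalent iff $u_0$ is derivable.

Suppose that an extension $R$ separates them. Then some $I\in PSM(P\cup R)$ has trace $Y_0$. By Lemma 3.4, $\mathcal S(R,I)$ is a shield for $Y_0$. Every step satisfies more hard rules than $Y_0$, so this family is safe. It contains $Y_0$, so $u_0$ is not derivable by Lemma 4.1(1).

Conversely, suppose that $u_0$ is not derivable, and put
$$R=\{\alpha:A\setminus X\mid X\subseteq A,\ X\notin\mathcal S^*\}.$$
No head contains a negative literal, so the stable models of $P\cup R$ are subsets of $A$. Those outside $\mathcal S^*$ violate a fact of $R$. Those inside $\mathcal S^*$ are not steps, by Lemma 4.1(2). Thus every stable model violates a hard rule.

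The sets $\langle u_0\rangle_0$ and $\langle u_0\rangle_1$ are minimal in $\mathcal S^*$, hence stable, and each violates exactly one hard rule. So both are probabilistic stable models. Their values of $\delta$ differ, and $R$ separates $P$ from $Q$ by Lemma 3.9. ∎

The separating extension uses no new atom, no classical negation, and no repeated fact. The lower bound therefore does not depend on whether extensions may use these features.

**Theorem 4.3.** *For every $n$, there are ground normal LP<sup>MLN</sup> programs with $O(n^2)$ literal occurrences that are not p-uniformly equivalent, and for which every separating extension contains at least $2^{n-1}$ distinct facts with at least $n$ literals each.*

*Proof.* Apply the preceding reduction to the parity instance. The programs are not equivalent because $u_0$ is odd. As shown above, every separating $R$ yields a safe family $\mathcal S(R,I)$ containing $Y_0$. Now apply Lemma 4.1(3). ∎

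### 4.2. Non-Disjunctive Facts

By Theorem 4.3, bounding the length of facts changes the equivalence, in contrast to ASP. We next consider ordinary databases.

**Theorem 4.4.** *If every added fact must be a single literal, then p-uniform equivalence of ground LP<sup>MLN</sup> programs is $\Pi^p_3$-complete.*

*Proof.* **Membership.** Facts outside $U$ share no atom with the rest of the program. They contribute the same independent factor on both sides and can be dropped.

For an extension $R$ over $U$, let $L$ be its set of literals, and let $\mu(l)$ be the number of hard copies of $l\in L$. The stable models depend only on $L$, and the probabilistic stable models depend only on $L$ and $\mu$. By Lemma 3.9, the programs are not equivalent iff one of the following holds:

- for some $L$, their stable models differ;
- for some $L$ and $\mu$, there are $I\in PSM(P\cup R)$ and $J\in PSM(Q\cup R)$ with $\delta(I)\ne\delta(J)$.

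The first condition is in $\Sigma^p_2$. In the second, fix $L$, $I$, and $J$. The admissible $\mu$ are the nonnegative integer solutions of a system of linear inequalities, with one inequality for each competing stable model. The coefficients lie in $\{-1,0,1\}$, and the constants are bounded by the program size.

If a system of rational linear inequalities has an integer solution, it has one whose bit size is polynomial in the number of variables and the largest size of a single inequality [Sch86, Section 17.1]. So we can guess $L$, $\mu$, $I$, and $J$. Being a probabilistic stable model is a $\Pi^p_2$ property: the interpretation is stable, and every better one is not. Hence non-equivalence is in $\Sigma^p_3$.

**Hardness.** We use the saturation technique of [EG95]. Consider a formula $\exists\mathbf x\,\forall\mathbf y\,\exists\mathbf z\,\varphi$ with $\varphi$ in CNF. Take atoms $v^0,v^1$ for each variable $v$, and two further atoms $t$ and $g$. An assignment $\sigma$ is coded by $\langle\sigma\rangle=\{v^{\sigma(v)}\}$. For a clause $C$, let $F_C$ contain $v^0$ for each positive literal $v$ of $C$, and $v^1$ for each negative one.

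The program $P$ has the following rules with weight $0$:

- the fact $g$, and the facts $v^0$ and $v^1$ for $v\in\mathbf x\cup\mathbf y$;
- $v^0\vee v^1$, $\ v^0\leftarrow t$, and $v^1\leftarrow t$ for $v\in\mathbf z$;
- $t\leftarrow F_C$ for every clause $C$.

Its hard rules are

- $\leftarrow\mathit{not}\ t$;
- $\leftarrow v^0,v^1$ for $v\in\mathbf x\cup\mathbf y$;
- $\leftarrow t,\mathit{not}\ v^b$ for $v\in\mathbf z$ and $b\in\{0,1\}$.

Let $H=\{g\}\cup\{v^0,v^1\mid v\in\mathbf x\}$, and let $Q$ be $P$ plus $1:\ \leftarrow g,\mathit{not}\ (U\setminus H)$.

Suppose that the formula is true, with witness $\sigma$ for $\mathbf x$. Add each atom of $\langle\sigma\rangle$ as a hard fact. Then $\langle\sigma\rangle$ and $\langle\sigma\rangle\cup\{g\}$ are stable and violate one hard rule each.

Let $K$ violate no hard rule. It contains $\langle\sigma\rangle$, $t$, all atoms for $\mathbf z$, and at most one atom for each other variable. Extend its choices for $\mathbf y$ to an assignment $\tau$, and choose $\rho$ such that $\varphi(\sigma,\tau,\rho)$ holds. Remove from $K$ the atom $t$ and the atoms for $\mathbf z$ outside $\langle\rho\rangle$. The result contains no $F_C$ and satisfies the reduct, so $K$ is not stable. Thus the two sets above are probabilistic stable models. Their values of $\delta$ differ, so the programs are not equivalent.

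Suppose that the formula is false, and let $Y\subseteq H$. Obtain $Y'$ by adding one atom for each variable of $\mathbf x$ that has none in $Y$. Choose $\sigma$ with $\langle\sigma\rangle\subseteq Y'$, and $\tau$ such that $\varphi(\sigma,\tau,\cdot)$ is unsatisfiable. Let $Z$ consist of $Y'$, $\langle\tau\rangle$, $t$, and all atoms for $\mathbf z$. Then $h(P,Z)=h(P,Y)+1$.

A subset of $Z$ that satisfies the reduct contains $Y'\cup\langle\tau\rangle$ and an atom for each variable of $\mathbf z$. It therefore contains some $F_C$, then $t$, and then all of $Z$. By (S1) and (S3), $Y$ is not viable. So no probabilistic stable model ever violates the added constraint, and the programs are equivalent. ∎

### 4.3. Programs with Variables

Call two function-free programs with variables p-uniformly equivalent if their groundings over every finite nonempty set of constants are so. A grounding has one rule for each substitution. Uniform equivalence of Datalog programs is decidable [Sag88]. Violable hard rules can count, however, and this allows us to encode polynomials in the manner of Ioannidis and Ramakrishnan [IR95].

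**Theorem 4.5.** *In the $\neg$-free language, p-uniform equivalence of programs with variables is undecidable. This holds even for non-recursive normal programs without default negation whose predicates have arity at most one.*

*Proof.* It is undecidable whether an integer polynomial $f(n_1,\dots,n_k)$ has a root in the natural numbers [Mat93]. Write $f^2=f^+-f^-$, where $f^+$ and $f^-$ are sums of monomials, repeated according to their coefficients. Associate with a monomial $n_{i_1}\cdots n_{i_d}$ the body $\beta=p_{i_1}(X_1),\dots,p_{i_d}(X_d)$.

Let $P$ contain $0:q$, the rule $\alpha:q\leftarrow\beta$ for each monomial of $f^+$, and the rule $\alpha:\ \leftarrow q,\beta$ for each monomial of $f^-$. Let $Q=P\cup\{1:q\}$. An interpretation with $n_i$ true atoms of each $p_i$ violates $f^-(\mathbf n)$ hard rules if it contains $q$, and $f^+(\mathbf n)$ otherwise. Both polynomials are monotone.

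Let $\mathbf n$ be a root, and let $Y$ realize it, with $q\notin Y$. No superset of $Y$ violates fewer than $f^+(\mathbf n)=f^-(\mathbf n)$ hard rules. So $Y$ and $Y\cup\{q\}$ are viable, and their values of $\delta$ differ. By Theorem 3.10, the programs are not equivalent.

Suppose that $f$ has no root, and that some $Y$ with $q\notin Y$ is viable. Take a minimal $Z\in S_P(Y)$ with $q\in Z\subseteq Y\cup\{q\}$. It violates fewer hard rules than $Y$. Every $X\prec_P Z$ contains $q$, so (S3) contradicts minimality. Hence all viable interpretations contain $q$. Since $P$ and $Q$ have the same UE-models and the same viable interpretations, they are equivalent by Theorem 3.10. ∎

### 4.4. Discussion

By the time hierarchy theorem, Theorem 4.2 unconditionally excludes a polynomial-time test for p-uniform equivalence. It also explains why a characterization of the customary form was not found. A condition that quantifies over polynomially many interpretations, and tests SE-models, UE-models, and weights, can be evaluated in polynomial space. No such condition characterizes p-uniform equivalence unless PSPACE = EXPTIME.

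## 5. Relating to ASP with Weak Constraints

Wang et al. relate strong equivalence in LP<sup>MLN</sup> to strong equivalence with weak constraints. In this section, we carry our results over to that language.

### 5.1. Characterization

An ASP<sup>wc</sup> program $\Pi$ consists of ordinary rules and of weak constraints $:\sim\beta\ [w]$ with rational penalties $w$. A *model* satisfies all ordinary rules. For a model $Y$, we write $X\prec_\Pi Y$ if $X\subsetneq Y$ and $X$ satisfies the Gelfond–Lifschitz reduct of the ordinary rules for $Y$. A model is *stable* if there is no such $X$.

The penalty $pen(\Pi,Y)$ is the sum of the penalties of the weak constraints whose bodies hold in $Y$. A stable model is *optimal* if no stable model has a smaller penalty. We call $\Pi_1$ and $\Pi_2$ *o-uniformly equivalent* if $\Pi_1\cup R$ and $\Pi_2\cup R$ have the same optimal stable models for every finite set $R$ of possibly disjunctive facts.

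We define shields, viability, and PU-models as in Definition 3.2, for models $Y$ only. In (S3), $Z$ now ranges over the models in $\mathcal S$ with $pen(\Pi,Z)<pen(\Pi,Y)$.

**Theorem 5.1.** *Ground ASP<sup>wc</sup> programs $\Pi_1$ and $\Pi_2$ are o-uniformly equivalent iff $PU(\Pi_1)=PU(\Pi_2)$ and, for all viable $Y_0$ and $Y_1$,*
$$pen(\Pi_1,Y_0)\le pen(\Pi_1,Y_1)\iff pen(\Pi_2,Y_0)\le pen(\Pi_2,Y_1).$$

*Proof.* We first transfer the lemmas that we need, reading "optimal" for "probabilistic".

- Every model $I$ of $\Pi\cup R$ has $R_I=R$, and Lemma 3.3 holds for such $I$ with the same proof.
- Lemma 3.4 holds with the same proof, because the set $K$ used there is a model of $\Pi\cup R$.
- Drop the weights from $R(\mathcal S)$. The stable models of $\Pi\cup R(\mathcal S)$ are the models $K\in\mathcal S$ for which no $X\in\mathcal S$ satisfies $X\prec_\Pi K$. So Lemma 3.5(3) holds.
- Lemma 3.8 uses only these three statements. In its second part, $(Y,Y)$ is a PU-model of both programs, so $I$ is a model of both.

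For the if direction, let $I$ be optimal for $\Pi_1\cup R$. By Lemma 3.8(2), it is stable for $\Pi_2\cup R$. The latter program therefore has an optimal stable model $J$, which is in turn stable for $\Pi_1\cup R$. Hence $pen(\Pi_1,I)\le pen(\Pi_1,J)$. Both traces are viable, so $pen(\Pi_2,I)\le pen(\Pi_2,J)$, and $I$ is optimal for $\Pi_2\cup R$. The converse is symmetric.

For the only-if direction, Lemma 3.8(1) shows that the PU-models coincide and that each viable $Y_j$ has the same greatest shield $\mathcal S_j$ in both programs. Enlarge the universe by new atoms $e_0$ and $e_1$, and put
$$\mathcal T=\{K\mid e_j\in K\text{ and }K\cap U\in\mathcal S_j\text{ for some }j\in\{0,1\}\}.$$
Add $R(\mathcal T)$ to either program $\Pi$. Both sets $Y_j\cup\{e_j\}$ are stable by (S2). A stable model that belongs to $\mathcal T$ through the index $j$ has penalty at least $pen(\Pi,Y_j)$, by (S3). Thus $Y_0\cup\{e_0\}$ is optimal iff $pen(\Pi,Y_0)\le pen(\Pi,Y_1)$. This comparison must therefore have the same outcome in both programs. ∎

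Without weak constraints, (S3) is void. The PU-models are then the pairs $(X,Y)$ with $X\subseteq Y$ such that $Y$ is a model and no $X'\prec_\Pi Y$ contains $X$. They carry the same information as the UE-models, and Theorem 5.1 reduces to the known characterization for ASP [EF03, PV04].

### 5.2. Computational Complexity

**Theorem 5.2.** *Deciding o-uniform equivalence of ground ASP<sup>wc</sup> programs is EXPTIME-complete. Hardness holds for normal programs that have the same single weak constraint and differ by one rule. Moreover, there are inequivalent programs of this form with $O(n^2)$ literal occurrences for which every separating set contains at least $2^{n-1}$ facts.*

*Proof.* **Membership.** Compute the greatest shields as in Theorem 4.2, and apply Theorem 5.1.

**Hardness.** We adapt the construction of Section 4.1. Give each $a\in A$ a new partner atom $\bar a$, and put $\bar{\bar a}=a$. Add to each step the partners of the atoms that it lacks. Add all partners to $G$, and hence to $A$. Take one more atom $q\notin A$, enlarge $U$ accordingly, and put
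$$Y_0=\langle u_0\rangle_0,\qquad Y^*=Y_0\cup\{q\}.$$

The program $\Pi_1$ consists of

- the rule $a\leftarrow\beta,\mathit{not}\ \bar a,\mathit{not}\ q$ for each rule $a\leftarrow\beta$ of (4.1), formed with the enlarged $A$ and $G$;
- constraints saying that a tag or $q$ holds, that an interpretation with a tag is a step, and that an interpretation with $q$ is $Y^*$;
- the weak constraint $:\sim q\ [1]$.

The program $\Pi_2$ has the additional rule
$$q\leftarrow Y_0,\ \mathit{not}\ t_0,\ \mathit{not}\ t_1,\ \mathit{not}\ t_2 .$$

In both programs, the models in $\mathbb I(U)$ are the steps, with penalty $0$, and $Y^*$, with penalty $1$. Apart from constraints, the reduct for a step $M$ consists of the rules of (4.1) whose head is in $M$. So (4.2) and Lemma 4.1 hold as before. In $\Pi_1$, every proper subset $X$ of $Y^*$ satisfies $X\prec Y^*$. In $\Pi_2$, the only exception is $Y_0$. In particular, every stable model of $\Pi_1\cup R$ is a stable model of $\Pi_2\cup R$.

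Suppose that $R$ separates the programs. Since the penalties agree, some optimal stable model $I$ of $\Pi_2\cup R$ is not stable for $\Pi_1\cup R$. By Lemma 3.3, its trace is $Y^*$ and $Y_0\in\mathcal S(R,I)$. This family is a $\Pi_2$-shield for $Y^*$, and is therefore safe. By Lemma 4.1(1), $u_0$ is not derivable. For the parity instance, Lemma 4.1(3) gives the bound on the size of $R$.

Conversely, suppose that $u_0$ is not derivable, and add $R(\mathcal S^*)$. No step is stable, by Lemma 4.1(2). The only proper subset of $Y^*$ in $\mathcal S^*$ is $Y_0$. Hence $Y^*$ is the unique stable model for $\Pi_2$, while there is no stable model for $\Pi_1$. ∎

## 6. Conclusion and Future Work

We have characterized p-uniform equivalence of ground LP<sup>MLN</sup> programs: the UE-models must coincide, and the weights must be proportional on the viable interpretations. Viability is decided by a game, and the resulting exponential-time procedure is matched by EXPTIME-hardness. The same game characterizes the preservation of optimal stable models under possibly disjunctive facts, where one weak constraint suffices for the same hardness.

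Two questions remain. Example 3.13 shows that forbidding new atoms can change the equivalence. Our lower bound still applies to that variant, but we do not know its exact complexity. It would also be useful to find broad syntactic classes for which the game is decided in a bounded number of rounds, since the equivalence then lies in the polynomial hierarchy.
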